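# Convergence of the Koopman-Hill projection for crossing periodic orbits of discontinuous systems, and failure of its subharmonic variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman-Hill projection computes a monodromy matrix from one exponential of the harmonic balance Jacobian. The convergence guarantee of Bayer and Leine requires analytic coefficients, which excludes systems with relays or dry friction. This paper treats nondegenerate periodic orbits of piecewise $C^2$ systems that cross finitely many switching surfaces transversally, one at a time and without sliding. We prove that, for every large truncation order $N$, the exact Galerkin equations have a solution within $O(1/N)$ of the orbit. Applied to their Jacobian, the direct projection yields the true monodromy matrix, including all saltation matrices, with error $O(N^{-1}\ln^2N)$. The system is not smoothed, and its jumps may have any size. The result rests on a convergence theorem for bounded measurable coefficients with Dirac impulses that satisfy a spectral condition. The subharmonic formulation converges instead to an explicit average of complex monodromy matrices. For a scalar relay system, it classifies an unstable orbit as stable for all large $N$.

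## 1. Introduction

Bayer and Leine [1] proposed to approximate the fundamental solution matrix of a linear time-periodic system
$$\dot y=J(t)y$$
by $C\mathrm e^{Ht}W$, where $H$ is the truncated Hill matrix and $C,W$ are fixed matrices. In [2], they bounded the error of this Koopman-Hill projection when the Fourier coefficients of $J$ decay like $\mathrm e^{-b|k|}$ with $b>\ln2$. For a subharmonic formulation, they obtained a bound with twice the decay rate. The present work shows that the direct projection remains correct for transversally crossing orbits of discontinuous systems, where the Fourier coefficients do not decay at all. The subharmonic formulation in general does not.

The method is attractive because $H$ is the Jacobian of the harmonic balance method (HBM), so it is available as soon as a periodic solution has been computed. Many applications of the HBM, however, involve friction, preloaded springs or switches. A perturbation of such an orbit jumps at each switching surface, and the monodromy matrix contains the corresponding saltation matrices [3,4,5]. Time-domain methods insert these matrices explicitly. In the frequency domain, the question is whether the HBM Jacobian already contains this information.

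Convergence of the HBM for smooth systems goes back to Urabe [6]; see also [7]. Systems with discontinuities were treated by Macki, Nistri and Zecca [8] and, with rates under a coercivity assumption, by Wang, Lu and Liu [9]. These results concern the orbit rather than its monodromy matrix. The convergence theorems [10,11] for Hill eigenvalues assume that the coefficients are functions. Closest to our question, Schütz, Bayer and Leine [12] extended the Koopman-Hill formula to differential-algebraic equations and examined its convergence numerically for a frictional oscillator. We know of no earlier proof that a Hill method applied to the HBM Jacobian recovers saltation matrices.

Two effects make this recovery delicate. First, the Jacobian contains a Dirac impulse at each crossing, with a weight $A$ that is inversely proportional to the crossing velocity. The HBM velocity does not converge uniformly, and at the crossing it tends to the mean of the two one-sided velocities. Second, Fourier truncation turns the impulse into the jump $(I-A/2)^{-1}(I+A/2)$, whereas a resolved narrow pulse produces $\mathrm e^A$. We prove that these two effects compensate exactly. The distinction between the Cayley transform and the exponential is known from resolvent limits of Dirac operators with point interactions [13,14]. Here we need estimates over the whole retained frequency band, because $W$ excites all retained harmonics equally.

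Section 2 fixes the setting. Section 3 derives the main error bound from two theorems, one on linear impulsive systems and one on the HBM. Section 4 identifies the limit of the subharmonic formulation. The deferred proofs are given in Section 5. Section 6 contains three examples, and Section 7 discusses the scope of the results.

## 2. Theoretical background and notation

Time is scaled so that the period is $2\pi$. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\langle\theta\rangle$ is the distance from $\theta$ to $2\pi\mathbb Z$. The operator $P_N$ truncates a Fourier series to the harmonics $|k|\le N$. Vectors carry the Euclidean norm and matrices the induced norm. The letter $K$ denotes constants that are independent of $N$ and may change from line to line.

### 2.1. Crossing orbits and saltation matrices

Consider $\dot x=f(t,x)$ in $\mathbb R^n$, where $f$ is either $2\pi$-periodic in $t$ (forced case) or independent of $t$ (autonomous case). Let $x^*$ be a $2\pi$-periodic Filippov solution, nonconstant in the autonomous case.

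**Assumption 1 (Crossing orbit).** There are times $0<t_1<\dots<t_m<2\pi$ such that $f$ is $C^2$ near $(t,x^*(t))$ for all other $t\in\mathbb T$. Near the crossing point $(t_j,x^*(t_j))$, there are $C^2$ functions $h_j,f_j^-,f_j^+$ with $f=f_j^\pm$ where $\pm h_j>0$. At the crossing point, $h_j=0$ and
$$v_j^\pm:=\partial_th_j+\nabla h_j^{\mathrm T}f_j^\pm>0 .$$

Without arguments, $f_j^\pm$ and $\nabla h_j$ denote values at the crossing point. We fix small disjoint intervals $U_j\subset(0,2\pi)$ around the $t_j$ and a thin tube around the orbit. They are chosen so that the local description holds in the tube over $U_j$, with normal velocities bounded below by a positive constant, and so that $f$ is $C^2$ in the rest of the tube.

For $\xi=(y,\kappa)$ near $\xi^*=(x^*(0),1)$, let $\varphi(t;\xi)$ solve $\dot x=\kappa f(t,x)$, $x(0)=y$. We use the following classical facts [3,4,5]. The solution is Lipschitz in $\xi$, uniformly on $[0,2\pi]$, and it is $C^1$ in $\xi$ when $t$ is not a crossing time. The fundamental solution matrix $\Phi(t)=\partial_y\varphi(t;\xi^*)$ solves $\dot\Phi=\partial_xf(t,x^*)\Phi$ between crossings. At $t_j$, it is multiplied from the left by the saltation matrix
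$$S_j=I+\frac{(f_j^+-f_j^-)\nabla h_j^{\mathrm T}}{v_j^-}.\tag{1}$$
The orbit is *nondegenerate* if $1$ is not an eigenvalue of $\Phi(2\pi)$ in the forced case, or is an algebraically simple eigenvalue in the autonomous case.

### 2.2. Harmonic balance

**Definition 1.** An *HBM solution of order $N$* consists of a real trigonometric polynomial $x$ of degree at most $N$, lying in the tube, and a number $\kappa>0$, such that
$$\dot x=\kappa P_Ng\tag{2}$$
for a measurable function $g$ of the following form. Off the switching surfaces, $g(t)=f(t,x(t))$. On the $j$-th surface, $g(t)$ lies on the segment between $f_j^-(t,x(t))$ and $f_j^+(t,x(t))$. The distance of the solution from the orbit is
$$\varepsilon=\|x-x^*\|_\infty+|\kappa-1|.$$

In the forced case, $\kappa=1$. In the autonomous case, $\kappa$ accounts for the unknown period. The *HBM Jacobian* is the derivative of the residual $x\mapsto\kappa P_Nf(\cdot,x)-\dot x$, written in the complex Fourier basis. All Fourier integrals are understood to be exact.

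### 2.3. Hill matrices with impulses

We consider periodic matrix measures
$$J=B(\theta)\,\mathrm d\theta+\sum_{j=1}^mA_j\delta_{t_j},\qquad J_k=\frac1{2\pi}\int_{\mathbb T}\mathrm e^{-\mathrm ik\theta}J(\mathrm d\theta).\tag{3}$$
The Hill matrix of order $N$ has the blocks $H_{kl}=J_{k-l}-\mathrm ik\delta_{kl}I$, $|k|,|l|\le N$. The matrix $W$ is a column of identity blocks, and $C$ selects the block $k=0$.

**Assumption 2 (Admissible coefficients).** There is a constant $\Lambda\ge1$ with the following properties. The function $B$ is measurable and $\|B\|_\infty\le\Lambda$. The points $0,t_1,\dots,t_m$ have mutual distances at least $1/\Lambda$ in $\mathbb T$. For all $\rho$ in the strip $\mathcal S=\{0\le\operatorname{Re}\rho\le\frac12\}$, the matrices
$$G_j(\rho)=A_j(I-\rho A_j)^{-1}$$
exist and have norm at most $\Lambda$.

For $\rho\in\mathcal S$, consider the system $\dot y=By$ with jumps $y\mapsto(I+G_j(\rho))y$ at the times $t_j+2\pi\mathbb Z$. Let $\Psi_\rho(t,s)$ be its transition matrix across the open interval $(s,t)$, and put $\Psi_\rho(t)=\Psi_\rho(t,0)$. For $\rho=\frac12$, the jumps are the Cayley transforms $(I-A_j/2)^{-1}(I+A_j/2)$.

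Let $\mu=\mathrm d\theta+\sum_j\delta_{t_j}$. Define $G_\rho(\theta)$ as $G_j(\rho)$ at $t_j$ and as $B(\theta)$ elsewhere, and extend both periodically. Then
$$\Psi_\rho(t)=I+\int_{(0,t)}\gamma_\rho\,\mathrm d\mu,\qquad\gamma_\rho(s):=G_\rho(s)\Psi_\rho(s).\tag{4}$$
Since $G_j'=G_j^2$, we have
$$\partial_\rho\Psi_\rho(t,s)=\sum_u\Psi_\rho(t,u)\,G_\rho(u)^2\,\Psi_\rho(u,s),\tag{5}$$
where $u$ runs through the impulse times in $(s,t)$. Together with $\|\Psi_\rho(t,s)\|\le\mathrm e^{\Lambda\mu((s,t))}$, this gives constants $K,c$, depending only on $\Lambda$, such that
$$\|\Psi_\rho(s)\|+\|\partial_\rho\Psi_\rho(s)\|+\|\gamma_\rho(s)\|+\|\partial_\rho\gamma_\rho(s)\|\le K\mathrm e^{cs}\qquad(s>0,\ \rho\in\mathcal S).\tag{6}$$

## 3. Main result: Error bound for crossing orbits

The first theorem determines what the direct projection computes for the coefficients (3).

**Theorem 1 (Direct projection for impulsive systems).** *Let Assumption 2 hold. There are $K,\sigma$, depending only on $\Lambda$, such that for all $N\ge2$ and all $t>0$ other than impulse times,*
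$$\|C\mathrm e^{Ht}W-\Psi_{1/2}(t)\|\le K\mathrm e^{\sigma t}\,\frac{\ln N}{N}\Big(\ln N+\sum_{j=1}^m\frac1{\langle t-t_j\rangle}\Big).$$

The proof is given in Section 5.3. The case $m=0$ already shows that the projection converges for every bounded measurable coefficient.

The second theorem describes how HBM solutions meet the switching surfaces. Gibbs oscillations of $\dot x$ do not vanish as $N$ grows, so one might expect repeated crossings when the jump is large. They do not occur.

**Theorem 2 (Structure and existence of HBM solutions).** *Let Assumption 1 hold. There are $\varepsilon_0,N_0,K>0$ such that every HBM solution with $N\ge N_0$ and $\varepsilon\le\varepsilon_0$ has properties (i) and (ii).*

*(i) The function $h_j(t,x(t))$ has exactly one zero $s_j$ in $U_j$, and $|s_j-t_j|\le K\varepsilon$. The total variation of $g$ is at most $K$, and*
$$\big\|\dot x(s_j)-\tfrac12(f_j^++f_j^-)\big\|\le K(\varepsilon+N^{-1}\ln N).\tag{7}$$

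*(ii) The residual is $C^1$ near $x$. Its Jacobian is the Hill matrix of*
$$J^N=\kappa\,\partial_xf(\theta,x(\theta))\,\mathrm d\theta+\sum_jA_j^N\delta_{s_j},\qquad A_j^N=\kappa\,\frac{(f_j^+-f_j^-)\nabla h_j^{\mathrm T}}{\partial_th_j+\nabla h_j^{\mathrm T}\dot x}\bigg|_{(s_j,x(s_j))}.\tag{8}$$

*If the orbit is nondegenerate, then an HBM solution with $\varepsilon\le K/N$ exists for every $N\ge N_0$.*

The proof is given in Section 5.5. Together, the two theorems yield the main result.

**Theorem 3 (Recovery of the saltation matrices).** *Let Assumption 1 hold, and fix $t>0$ that is not a crossing time, for instance $t=2\pi$. There are $\varepsilon_1,N_1,K>0$ such that the Jacobian $H$ at any HBM solution with $N\ge N_1$ and $\varepsilon\le\varepsilon_1$ satisfies*
$$\|C\mathrm e^{Ht}W-\Phi(t)\|\le K\Big(\varepsilon+\frac{\ln^2N}{N}\Big).\tag{9}$$
*For a nondegenerate orbit, HBM solutions for which this error is $O(N^{-1}\ln^2N)$ exist for all large $N$.*

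*Proof.* Let $J$ be the measure (3) with
$$B=\partial_xf(\cdot,x^*),\qquad A_j=\frac{2(f_j^+-f_j^-)\nabla h_j^{\mathrm T}}{v_j^++v_j^-}.$$
By Theorem 2, the impulse times and weights of $J^N$ differ from those of $J$ by $O(\varepsilon+N^{-1}\ln N)$. The densities are uniformly bounded and differ by $O(\varepsilon)$ in $L^1$.

A real matrix $A$ of rank at most one, with trace $a$, satisfies $A^2=aA$. If $a<2$, then
$$A(I-\rho A)^{-1}=\frac{A}{1-\rho a},\qquad|1-\rho a|\ge\min\{1,1-a/2\}\quad(\rho\in\mathcal S).$$
Transversality gives
$$\operatorname{tr}A_j=2\,\frac{v_j^+-v_j^-}{v_j^++v_j^-}<2 .$$
Hence $J$ and all $J^N$ with large $N$ and small $\varepsilon$ satisfy Assumption 2 with a common $\Lambda$. Moreover,
$$G_j(\rho)=\frac{(f_j^+-f_j^-)\nabla h_j^{\mathrm T}}{(\frac12+\rho)v_j^-+(\frac12-\rho)v_j^+}.\tag{10}$$
Comparison with (1) shows that $I+G_j(\frac12)=S_j$. Thus $\Psi_{1/2}=\Phi$ for the measure $J$.

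For small $\varepsilon$, the time $t$ keeps a fixed distance from the impulses of $J$ and $J^N$. By Gronwall's inequality, their matrices $\Psi_{1/2}(t)$ then differ by $O(\varepsilon+N^{-1}\ln N)$. Applying Theorem 1 to $J^N$ proves (9). The last assertion follows from the existence part of Theorem 2. ∎

In particular, the eigenvalues of $C\mathrm e^{2\pi H}W$ converge to the Floquet multipliers as $N\to\infty$ and $\varepsilon\to0$.

## 4. The limit of the subharmonic projection

Form $H$ and $W$ with any $M$ consecutive harmonics, and put
$$F_M(J)=W^{\mathrm T}\mathrm e^{2\pi H}W .$$
Shifting all harmonics by one changes $H$ by $-\mathrm iI$, so $F_M$ does not depend on the choice.

The subharmonic formulation [2, Section 4] adds the blocks belonging to $2N+1$ integer frequencies and subtracts those belonging to $2N$ half-integer frequencies. The half-integer shift in the second Hill matrix is cancelled by the diagonal phase factor of that formulation. Its monodromy approximation is therefore
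$$\Phi_{\mathrm{subh}}=F_{2N+1}(J)-F_{2N}(J).\tag{11}$$

**Theorem 4 (Subharmonic limit).** *Let $J$ and $J^{(M)}$, $M\ge2$, satisfy Assumption 2 with the same $\Lambda$ and $m$. Suppose that $B^{(M)}\to B$ in $L^1$, $t_j^{(M)}\to t_j$ and $\|A_j^{(M)}-A_j\|\ln^2M\to0$. Then*
$$F_M(J^{(M)})-F_{M-1}(J^{(M)})\longrightarrow\overline\Psi:=\int_{\mathbb R}\Psi_{\frac12+\mathrm iy}(2\pi)\,\frac{\pi\,\mathrm dy}{2\cosh^2\pi y}.\tag{12}$$

The proof is given in Section 5.4.

**Corollary 5.** *Let Assumption 1 hold, and take HBM solutions with $N\to\infty$ and $\varepsilon\ln^2N\to0$. Then $\Phi_{\mathrm{subh}}$ converges to the average in (12), where $\Psi_{1/2+\mathrm iy}$ is obtained from $\Phi$ by replacing each $S_j$ with*
$$S_j(y)=I+\frac{(f_j^+-f_j^-)\nabla h_j^{\mathrm T}}{v_j^--\mathrm iy\,(v_j^+-v_j^-)}.\tag{13}$$

*Proof.* Put $J^{(2N+1)}=J^N$ for large $N$, and $J^{(M)}=J$ for the other indices. The proof of Theorem 3 verifies the hypotheses of Theorem 4, and (10) gives (13). ∎

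The subharmonic limit is thus correct when the normal velocity is continuous at every crossing. Section 6.2 shows that it can otherwise give the wrong stability verdict.

## 5. Resolvent-based proofs and analysis of the HBM

In Sections 5.1–5.4, Assumption 2 is in force and constants depend only on $\Lambda$. We allow any window of harmonics $\alpha<k<\beta$ with half-integers $\alpha<0<\beta$.

### 5.1. The truncated kernel

For $\lambda=\sigma+\mathrm i\tau$ with $\sigma\ge2$, define
$$r(\theta)=\frac1{2\pi}\sum_{\alpha<k<\beta}\frac{\mathrm e^{\mathrm ik\theta}}{\lambda+\mathrm ik},\qquad q(\theta)=\sum_{\substack{s\in\theta+2\pi\mathbb Z\\ s>0}}\mathrm e^{-\lambda s},\qquad\rho=\rho(\lambda)=\frac1{2\pi}\int_\alpha^\beta\frac{\mathrm dx}{\lambda+\mathrm ix}.$$
Put $\chi=1$ if $\alpha<-\tau<\beta$, and $\chi=0$ otherwise. The distance from the ends of the window is measured by
$$d=\sigma+\min\{|\tau+\alpha|,|\tau+\beta|\}.$$
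Taking real parts shows that $\rho\in\mathcal S$. Also,
$$\frac{\mathrm d\rho}{\mathrm d\tau}=\frac1{2\pi}\Big(\frac1{\lambda+\mathrm i\beta}-\frac1{\lambda+\mathrm i\alpha}\Big)=O(1/d).\tag{14}$$

**Lemma 6 (Kernel decomposition).** *Define $\eta$ pointwise on $\mathbb T$ by $r=\chi q+\rho\,1_{\{0\}}+\eta$. With an absolute constant $K$,*
$$|\eta(0)|\le\frac Kd,\qquad|\eta(\theta)|\le\frac K{d\langle\theta\rangle},\qquad\|\eta\|_{L^2}\le\frac K{\sqrt d},\qquad\|\eta\|_{L^1}\le K\frac{\ln d}d .$$

*Proof.* The Fourier coefficients of $q$ are $1/(2\pi(\lambda+\mathrm ik))$. Its symmetric partial sums converge to $q(\theta)$ for $\theta\ne0$ and to $q(0)+\frac12$ at $0$. The principal value of $\frac1{2\pi}\int_{\mathbb R}(\lambda+\mathrm ix)^{-1}\mathrm dx$ is also $\frac12$.

Let $Z$ be the set of integers inside the window if $\chi=0$, and outside it if $\chi=1$. The preceding facts give
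$$\begin{aligned}2\pi\eta(\theta)&=(-1)^\chi\sum_{k\in Z}\frac{\mathrm e^{\mathrm ik\theta}}{\lambda+\mathrm ik}\qquad(\theta\ne0),\\ 2\pi\eta(0)&=(-1)^\chi\sum_{k\in Z}\Big(\frac1{\lambda+\mathrm ik}-\int_{k-1/2}^{k+1/2}\frac{\mathrm dx}{\lambda+\mathrm ix}\Big).\end{aligned}\tag{15}$$
On $Z+[-\frac12,\frac12]$, we have $\sqrt2\,|\lambda+\mathrm ix|\ge\sigma+|\tau+x|\ge d$. Hence the supremum, the variation and the squared $L^2$ norm of $(\lambda+\mathrm ix)^{-1}$ on this set are $O(1/d)$, as is $\sum_Z|\lambda+\mathrm ik|^{-2}$.

The variation bound gives the first estimate. Summation by parts gives the second, and Parseval's identity gives the third. For the last estimate, use the Cauchy-Schwarz inequality where $\langle\theta\rangle<1/d$ and the second estimate elsewhere. ∎

### 5.2. The resolvent of the Hill matrix

The term $\rho\,1_{\{0\}}$ describes the interaction of an impulse with itself. It is not small. As is customary for point interactions, we eliminate it exactly, which produces the matrices $G_j(\rho)$.

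**Lemma 7 (Resolvent estimates).** *There is $\sigma\ge c+2$, depending only on $\Lambda$, such that for every window all eigenvalues of $H$ have real part less than $\sigma$. On $\operatorname{Re}\lambda=\sigma$, the resolvent $R=(\lambda I-H)^{-1}$ satisfies*
$$\lambda CRW=I+\chi\int_0^\infty\mathrm e^{-\lambda s}\gamma_\rho(s)\,\mu(\mathrm ds)+O\Big(\frac{\ln d}d\Big),\tag{16}$$
$$\|\lambda CRC^{\mathrm T}-I\|\le\frac{\sigma}{2|\lambda|},\tag{17}$$
$$\frac1{2\pi}W^{\mathrm T}RW-r(0)I=\chi\sum_{l\ge1}\mathrm e^{-2\pi l\lambda}\big(\Psi_\rho(2\pi l)-I\big)+O(d^{-1/2}).\tag{18}$$
*The left side of (18) is also $O(\sup|r|^2)$.*

*Proof.* Identify block columns with trigonometric polynomials. Comparing Fourier coefficients shows that $(\lambda I-H)w=b$ is equivalent to
$$w(\theta)=u(\theta)+\int_{\mathbb T} r(\theta-\theta')J(\mathrm d\theta')w(\theta'),\qquad u(\theta)=\sum_k\frac{b_k\mathrm e^{\mathrm ik\theta}}{\lambda+\mathrm ik}.\tag{19}$$
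Write $Jw=\phi\,\mu$. Let $Q$ and $E$ be the integral operators with kernels $q(\theta-\theta')$ and $\eta(\theta-\theta')$ with respect to $\mu$. Insert Lemma 6 into (19) and multiply by $B(\theta)$ or $A_j$. At each atom, move the term $\rho A_j\phi(t_j)$ to the left. This yields
$$\phi=G_\rho(u+\chi Q\phi+E\phi)\qquad\mu\text{-almost everywhere}.\tag{20}$$

In the rest of this proof, $\|\cdot\|_p$ is the norm of $L^p(\mu)$. The atoms are separated from each other and from $0$. The $L^1$ and $L^2$ bounds of Lemma 6 therefore also hold for $\eta(\pm\theta)$ with respect to $\mu$, and for the kernel of $E$ with respect to $\mu\otimes\mu$. Bounding operator norms by Hilbert-Schmidt norms gives
$$\|E\|^2\le K/d\le K/\sigma,\qquad\|Q\|^2\le K(\sigma^{-1}+\mathrm e^{-2\sigma/\Lambda}).$$
Choose $\sigma$ so large that $\Lambda(\|Q\|+\|E\|)\le\frac12$ whenever $\operatorname{Re}\lambda\ge\sigma$. Then
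$$\|\phi\|_2\le2\Lambda\|u\|_2.\tag{21}$$
For $b=0$, this forces $w=0$, which proves the assertion about eigenvalues. For $b=C^{\mathrm T}$, we have $u=I/\lambda$ and $\lambda CRC^{\mathrm T}=I+\frac1{2\pi}\int\phi\,\mathrm d\mu$. Thus (21) gives (17) once $\sigma\ge2\Lambda\mu(\mathbb T)/\pi$.

Now take $b=W/(2\pi)$. Then $u=rI$, and
$$\lambda CRW=I+\int_{\mathbb T}\phi\,\mathrm d\mu,\qquad\frac1{2\pi}W^{\mathrm T}RW-r(0)I=\int_{\mathbb T} r(-\theta)\phi(\theta)\,\mu(\mathrm d\theta).\tag{22}$$
The bound $O(\sup|r|^2)$ follows from (21). To obtain the other estimates, define the uniformly bounded function
$$\phi^0(\theta)=\chi\sum_{s\in\theta+2\pi\mathbb Z,\ s>0}\mathrm e^{-\lambda s}\gamma_\rho(s).$$
Multiplying (4) by $\mathrm e^{-\lambda t}$ and summing over positive $t\in\theta+2\pi\mathbb Z$ gives
$$\chi\sum_t\mathrm e^{-\lambda t}\Psi_\rho(t)=\chi q(\theta)I+\chi(Q\phi^0)(\theta).\tag{23}$$
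Consequently, $\phi^0=G_\rho(\chi qI+\chi Q\phi^0)$. Since $0$ is not an atom, the difference $\psi=\phi-\phi^0$ satisfies
$$\psi=\zeta+\chi G_\rho Q\psi,\qquad\zeta=G_\rho(\eta I+E\phi).$$
By (21), $\|\phi\|_2\le K$, and so $\|\psi\|_2\le2\|\zeta\|_2\le Kd^{-1/2}$. Equation (18) now follows from (22) and from (23) at $\theta=0$.

For (16), split $E\phi=E\phi^0+E\psi$. This gives
$$\|\zeta\|_1\le K\big(\|\eta\|_1+\|E\phi^0\|_1+\|E\|\,\|\psi\|_2\big)\le K\frac{\ln d}{d}.$$
The identity $\psi-\zeta=\chi G_\rho Q\zeta+\chi G_\rho Q(\psi-\zeta)$ and the boundedness of $q$ imply
$$\|\psi-\zeta\|_2\le2\Lambda\|Q\zeta\|_2\le K\|\zeta\|_1.$$
Hence $\|\psi\|_1\le Kd^{-1}\ln d$, and (22) proves (16). ∎

This value of $\sigma$ is fixed in the next two subsections.

### 5.3. Proof of Theorem 1: Direct projection

Take $\beta=-\alpha=L:=N+\frac12$. Laplace inversion gives the absolutely convergent integral
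$$C\mathrm e^{Ht}W-I=\frac1{2\pi}\int_{\mathbb R}\mathrm e^{\lambda t}(CRW-I/\lambda)\,\mathrm d\tau.$$
Splitting the range at $|\tau|=L/2$ and $|\tau|=2L$ shows that
$$\int_{\mathbb R}\frac{\mathrm d\tau}{|\lambda|d}\le K\frac{\ln L}L,\qquad\int_{\mathbb R}\frac{\ln d}{|\lambda|d}\,\mathrm d\tau\le K\frac{\ln^2L}L.\tag{24}$$
Therefore, by (16),
$$C\mathrm e^{Ht}W=I+\int_0^\infty V(s)\,\mu(\mathrm ds)+O\Big(\mathrm e^{\sigma t}\frac{\ln^2L}L\Big),\qquad V(s)=\frac1{2\pi}\int_{-L}^L\frac{\mathrm e^{\lambda(t-s)}}\lambda\gamma_{\rho(\lambda)}(s)\,\mathrm d\tau.$$
We split $\gamma_{\rho(\lambda)}$ into $\gamma_{1/2}$ and a remainder. The first part is covered by the truncated Perron formula [15, Chapter 17]: for $x\ne0$,
$$\Big|\frac1{2\pi}\int_{-L}^L\frac{\mathrm e^{\lambda x}}\lambda\,\mathrm d\tau-1_{\{x>0\}}\Big|\le\mathrm e^{\sigma x}\min\Big\{1,\frac1{L|x|}\Big\}.$$

For the remainder, put $b(\tau)=(\gamma_{\rho(\lambda)}(s)-\gamma_{1/2}(s))/\lambda$. If $|\lambda|\le L/2$, then
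$$\rho(\lambda)-\tfrac12=-\frac1\pi\int_L^\infty\frac{\lambda\,\mathrm dx}{\lambda^2+x^2}=O(|\lambda|/L).$$
Use the derivative bound in (6) in this range, and the bound on $\gamma_\rho$ itself elsewhere. Together with (14), this gives, on $[-L,L]$,
$$\|b\|\le\frac{K\mathrm e^{cs}}L,\qquad\|b'\|\le\frac{K\mathrm e^{cs}}{|\lambda|}\Big(\frac1d+\frac1L\Big).$$
Thus $\int\|b\|\,\mathrm d\tau\le K\mathrm e^{cs}$, and the variation of $b$ is at most $K\mathrm e^{cs}L^{-1}\ln L$. Estimating the remainder integral directly, or after one integration by parts, we obtain
$$\|V(s)-1_{\{s<t\}}\gamma_{1/2}(s)\|\le K\mathrm e^{\sigma t-s}\min\Big\{1,\frac{\ln L}{L|t-s|}\Big\}.$$
Integrate this bound against $\mu$. The Lebesgue part contributes $O(\mathrm e^{\sigma t}L^{-1}\ln^2L)$. The atoms at $t_j+2\pi\mathbb Z$ contribute $O(\mathrm e^{\sigma t}L^{-1}\langle t-t_j\rangle^{-1}\ln L)$. Equation (4) completes the proof. ∎

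### 5.4. Proof of Theorem 4: Subharmonic limit

Use the harmonics $0,\dots,M-1$, so that $\alpha=-\frac12$ and $\beta=M-\frac12$. Let $\Delta_M$ be the difference in (12). We show that $\Delta_M$ has a limit depending only on $J$, and identify that limit through Cesàro means. Unless indicated otherwise, all quantities are formed with $J^{(M)}$.

*Step 1: Growth of $F_M$.* For $\tau=-Mp$ with fixed $0<p<1$, we have
$$\rho(\lambda)\to\tfrac12+\mathrm iy,\qquad y=\frac1{2\pi}\ln\frac p{1-p},\qquad\mathrm dp=\frac{\pi\,\mathrm dy}{2\cosh^2\pi y}.$$
Dominated convergence gives
$$\frac1M\int_{-\beta}^{-\alpha}\Psi_{\rho(\lambda)}(2\pi)\,\mathrm d\tau\to\overline\Psi.\tag{25}$$
The inverse Laplace transform of $2\pi r(0)$ equals $M$ at time $2\pi$. Use (18) for $|\tau|\le M^{3/2}$ and the bound $O(\sup|r|^2)=O(M^2/\tau^2)$ beyond. Then
$$F_M=MI+\sum_{l\ge1}\int_{-\beta}^{-\alpha}\mathrm e^{2\pi(1-l)\lambda}\big(\Psi_{\rho(\lambda)}(2\pi l)-I\big)\,\mathrm d\tau+O(M^{3/4}).$$
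By (6), (14) and integration by parts, the terms with $l\ge2$ sum to $O(\ln M)$. Hence $F_M/M\to\overline\Psi$.

*Step 2: Bounded frequencies.* We may compute $F_{M-1}$ by deleting the harmonic $0$. The remaining matrix is an imaginary shift of a Hill matrix covered by Lemma 7, so its spectrum also lies to the left of $\sigma$. The Schur complement formula for the difference of the two resolvents gives
$$\Delta_M=I+\frac1{2\pi}\int_{\mathbb R}\mathrm e^{2\pi\lambda}(\Gamma-I/\lambda)\,\mathrm d\tau,\qquad\Gamma=(W^{\mathrm T}RC^{\mathrm T})(CRC^{\mathrm T})^{-1}(CRW).\tag{26}$$
The matrix $H^{\mathrm T}$ is the Hill matrix of $J(-\theta)^{\mathrm T}$, which also satisfies Assumption 2. Every statement about $CRW$ therefore has a transposed counterpart for $W^{\mathrm T}RC^{\mathrm T}$. In particular, $\|\Gamma\|\le K/|\lambda|$.

Fix $\lambda$ and let $M\to\infty$. Then $|\rho|\to\infty$ and $\rho=O(\ln M)$. The rational function $G_j$ belonging to $J$ is bounded on $\mathcal S$, so it has a finite limit $G_j(\infty)$. The identity
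$$G_j^{(M)}-G_j=(I+\rho G_j^{(M)})(A_j^{(M)}-A_j)(I+\rho G_j)$$
and the hypothesis on $A_j^{(M)}$ show that $G_j^{(M)}(\rho)\to G_j(\infty)$. Thus $\Psi_{\rho(\lambda)}(2\pi)$ tends to a matrix $\Psi_\infty$ depending only on $J$.

Moreover, $\chi$ is eventually constant. By (15), $\eta$ converges in $L^2$, locally uniformly off $0$, and at $0$. Identify all spaces $L^2(\mu)$ with $L^2(\mathbb T)\oplus\mathbb C^m$. Since translation is continuous in $L^2$, the operators $\chi Q+E$ converge in Hilbert-Schmidt norm. The multiplication operators $G_\rho$ are uniformly bounded and converge strongly. Hence $G_\rho(\chi Q+E)$ converges in norm, and the solutions of (20) converge for both choices of $b$ used in Lemma 7.

It follows that $\Gamma(\lambda)$ converges. For each fixed $\tau_0\ge2$, the part $|\tau|\le\tau_0$ of (26) therefore has a limit depending only on $J$ and $\tau_0$.

*Step 3: Large frequencies.* Let $\nu_\rho^+=\gamma_\rho\mu$ on $(0,\infty)$. Let $\nu_\rho^-$ be the image of the measure $\Psi_\rho(0,s)G_\rho(s)\mu(\mathrm ds)$ on $(-\infty,0)$ under $s\mapsto-s$. Since $d\le K|\lambda|$, Equations (16), (17) and the transposed form of (16) give
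$$\lambda\Gamma=I+\chi\int_0^\infty\mathrm e^{-\lambda s}\nu_\rho(\mathrm ds)+O\Big(\frac{\ln d}d\Big),\qquad\nu_\rho=\nu_\rho^-+\nu_\rho^++\nu_\rho^-*\nu_\rho^+.$$
On $|\tau|>\tau_0$, the remainder contributes $O(\tau_0^{-1}\ln\tau_0+M^{-1}\ln^2M)$ to (26).

The measure $\nu_\rho$ consists of a density and of atoms in $\{t_j,-t_i,t_j-t_i\}+2\pi\mathbb Z$. The density, the masses and their $\rho$-derivatives at $s$ are bounded by $K_s=K(1+s)\mathrm e^{cs}$. By (5), the mass at $s=2\pi$ is
$$\sum_j\Psi_\rho(2\pi,t_j)\,G_j(\rho)^2\,\Psi_\rho(t_j)=\partial_\rho\Psi_\rho(2\pi).\tag{27}$$
All other atoms are at distance at least $1/\Lambda$ from $2\pi$.

For $s\ne2\pi$, let $b(\tau)$ be the density or mass at $s$, divided by $\lambda$. Then $\|b\|\le K_s/|\tau|$ and $\|b'\|\le KK_s/(|\tau|d)$. The primitive of $\mathrm e^{\mathrm i\tau(2\pi-s)}$ that vanishes at $\tau=0$ is bounded by $(2|\tau|/|s-2\pi|)^{1/2}$. Integration by parts gives
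$$\Big\|\int_{-\beta}^{-\tau_0}\mathrm e^{\lambda(2\pi-s)}b(\tau)\,\mathrm d\tau\Big\|\le\frac{K\mathrm e^{-s}}{|s-2\pi|^{1/2}}\Big(\tau_0^{-1/2}+\frac{\ln M}{\sqrt M}\Big).$$
The density and these atoms thus contribute $O(\tau_0^{-1/2})+o(1)$.

The atom (27) contributes $\frac1{2\pi}\int_{-\beta}^{-\tau_0}\lambda^{-1}\partial_\rho\Psi_\rho(2\pi)\,\mathrm d\tau$. Replacing $\lambda^{-1}$ by $(\lambda+\mathrm i\alpha)^{-1}$ costs $O(1/\tau_0)$. By (14),
$$\frac1{2\pi(\lambda+\mathrm i\alpha)}=-\frac{\lambda+\mathrm i\beta}{\mathrm iM}\,\frac{\mathrm d\rho}{\mathrm d\tau}.$$
After the replacement, the contribution therefore equals
$$-\Big[\frac{\lambda+\mathrm i\beta}{\mathrm iM}\,\Psi_{\rho(\lambda)}(2\pi)\Big]_{\tau=-\beta}^{\tau=-\tau_0}+\frac1M\int_{-\beta}^{-\tau_0}\Psi_{\rho(\lambda)}(2\pi)\,\mathrm d\tau .$$
By Step 2 and (25), this tends to $\overline\Psi-\Psi_\infty$.

*Step 4: Identification.* Steps 2 and 3 provide matrices $X(\tau_0)$, depending only on $J$ and $\tau_0$, with
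$$\limsup_{M\to\infty}\|\Delta_M-X(\tau_0)\|\le K\tau_0^{-1/2}.$$
Hence $\Delta_M$ is a Cauchy sequence, and its limit depends only on $J$. For the constant sequence $J^{(M)}=J$, the Cesàro means of $\Delta_M$ telescope and tend to $\overline\Psi$ by Step 1. The limit is therefore $\overline\Psi$. ∎

### 5.5. Proof of Theorem 2: HBM solutions

We use three classical facts on Fourier series [16]. First, the function $\Sigma_N(\theta)=\sum_{k>N}\sin(k\theta)/(\pi k)$ is odd and bounded by $K\min\{1,(N\langle\theta\rangle)^{-1}\}$. Its $L^2$ norm is thus $O(N^{-1/2})$, and its $L^1$ norm is $O(N^{-1}\ln N)$. Second, every periodic function $u$ of bounded variation satisfies
$$P_Nu(t)=\tfrac12\big(u(t+)+u(t-)\big)-\int_{\mathbb T}\Sigma_N(t-s)\,\mathrm du(s).\tag{28}$$
Third, the Fejér-Jackson inequality $\sum_{k=1}^N\sin(k\theta)/k\ge0$ holds on $[0,\pi]$. It implies that the integral of the Dirichlet kernel from $0$ to any $\theta\in[0,\pi]$ is nonnegative.

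*Proof of (i).* By transversality, $h_j(t,x(t))$ changes sign on $U_j$, and all its zeros there lie within $K\varepsilon$ of $t_j$. Let $I_j=[a_j,b_j]$ extend from the first zero to the last.

Define $\bar g=g$ outside the intervals $I_j$, and $\bar g=\frac12(g(a_j-)+g(b_j+))$ on $I_j$. Since $g$ is bounded, (2) gives $\|\dot x\|_{L^2}\le K$. Thus $\mathrm d\bar g$ consists of a density with $L^2$ norm at most $K$ and, for each $j$, two equal atoms at $a_j$ and $b_j$.

Suppose that $\ell=b_j-a_j>0$ for some $j$, and average (28) for $u=\bar g$ over $I_j$. The two atoms at the ends of $I_j$ cancel, because $\Sigma_N$ is odd. The other atoms contribute $O(1/N)$, and the density contributes $O(N^{-1/2})$. Therefore
$$\frac1\ell\int_{I_j}P_N\bar g\,\mathrm dt=\tfrac12(f_j^++f_j^-)+O(\varepsilon+N^{-1/2}).\tag{29}$$

The mean of $P_N(g-\bar g)$ over $I_j$ equals $\int p\,(g-\bar g)\,\mathrm dt$, where $p=\ell^{-1}P_N1_{I_j}$. On the other intervals $I_i$, we have $|p|\le K$, so they contribute $O(\varepsilon)$. On $I_j$, the Fejér-Jackson and Bessel inequalities give
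$$p\ge0,\qquad\int_{I_j}p\,\mathrm dt=\ell^{-1}\|P_N1_{I_j}\|_{L^2}^2\le1.$$
Also, $g-\bar g=\frac12\vartheta(t)(f_j^+-f_j^-)+O(\varepsilon)$ on $I_j$, with $|\vartheta(t)|\le1$. Combining this with (2) and (29), we find $\vartheta_0\in[-1,1]$ such that
$$\frac{x(b_j)-x(a_j)}\ell=\frac{1+\vartheta_0}2f_j^++\frac{1-\vartheta_0}2f_j^-+O(\varepsilon+N^{-1/2}).$$
The constants do not depend on $\ell$. The mean value theorem along the chord now gives
$$0=\frac{h_j(b_j,x(b_j))-h_j(a_j,x(a_j))}\ell\ge\min\{v_j^-,v_j^+\}-K(\varepsilon+N^{-1/2}).$$
This is impossible for small $\varepsilon$ and large $N$. Hence $a_j=b_j=:s_j$ for every $j$.

It follows that the variation of $g$ is at most $K$. By (28), $\|\dot x\|_\infty\le K$, so the density of $\mathrm dg$ is uniformly bounded. Evaluating (28) at $s_j$, with $\Sigma_N(0)=0$ and the $L^1$ bound on $\Sigma_N$, proves (7).

*Proof of (ii).* By (7), the zero $s_j$ is simple. Under a small perturbation of $x$ among trigonometric polynomials of degree at most $N$, it remains unique and depends on $x$ in a $C^1$ manner. Its derivative in the direction $w$ is
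$$s_j'=-\frac{\nabla h_j^{\mathrm T}w}{\partial_th_j+\nabla h_j^{\mathrm T}\dot x}\bigg|_{(s_j,x(s_j))}.$$
Split the integral $\int f(t,x(t))\mathrm e^{-\mathrm ikt}\mathrm dt$ at the $s_j$ and differentiate. The result is the integral of $\partial_xf\,w\,\mathrm e^{-\mathrm ikt}$ plus the boundary terms $-s_j'\,\mathrm e^{-\mathrm iks_j}(f_j^+-f_j^-)(s_j,x(s_j))$. The derivative of the residual is therefore $P_N(J^Nw)-\dot w$, as claimed.

*Proof of existence.* In the forced case, let $\Xi=\{(y,\kappa):\kappa=1\}$. In the autonomous case, let $\Xi=\{(y,\kappa):y-x^*(0)\perp\dot x^*(0)\}$. On $\Xi$, define $\mathcal P(\xi)=\varphi(2\pi;\xi)-y$. Nondegeneracy makes $\mathcal P'(\xi^*)$ invertible. In the autonomous case, this uses $\partial_\kappa\mathcal P(\xi^*)=2\pi\dot x^*(0)$ and $\Phi(2\pi)\dot x^*(0)=\dot x^*(0)$.

For $0<\delta\le N^{-1/2}$, let $f_\delta$ interpolate linearly in $h_j$ between $f_j^-$ and $f_j^+$ in the layers $|h_j|\le\delta$, and let $f_\delta=f$ elsewhere. Consider the closed convex set of pairs $(\zeta,\xi)\in C(\mathbb T;\mathbb R^n)\times\Xi$ with
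$$\|\zeta\|_\infty\le K_1N^{-1/2},\qquad\|\xi-\xi^*\|\le N^{-1/4}.$$
For such a pair, solve $\dot z=\kappa f_\delta(t,z+\zeta)$, $z(0)=y$, on $[0,2\pi]$. For large $N$, Lemma 8 in the Appendix shows that $z$ exists and that $\|z-\varphi(\cdot;\xi)\|_\infty\le KN^{-1/2}$. With $(\dot z)_k$ denoting Fourier coefficients, define
$$\tilde\zeta(t)=-\sum_{|k|>N}\frac{(\dot z)_k}{\mathrm ik}\mathrm e^{\mathrm ikt},\qquad\tilde\xi=\xi-\mathcal P'(\xi^*)^{-1}\big(z(2\pi)-z(0)\big).$$

The bound on $\dot z$ is independent of $K_1$. By the Cauchy-Schwarz inequality, we can therefore fix $K_1$ so that $\|\tilde\zeta\|_\infty\le K_1N^{-1/2}$. Differentiability of $\mathcal P$ gives $\|\tilde\xi-\xi^*\|=o(N^{-1/4})$, uniformly in $\delta$. For large $N$, the map $(\zeta,\xi)\mapsto(\tilde\zeta,\tilde\xi)$ thus sends the set into itself. It is continuous, and it is compact because $\tilde\zeta$ is bounded in $H^1$.

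Schauder's theorem provides a fixed point. At this point $z$ is periodic, and $x=z+\zeta=P_Nz$ satisfies $\dot x=\kappa P_Nf_\delta(\cdot,x)$.

Let $\delta\to0$ with $N$ fixed. Along a subsequence, $\xi$ converges, $z$ and $x$ converge uniformly, and the interpolation weights converge weak-$*$ to functions with values in $[0,1]$. The limit is an HBM solution with $\dot z=\kappa g$, $x=P_Nz$ and $\varepsilon\le KN^{-1/4}$.

By (i), the Fourier coefficients of $g$ are $O(1/|k|)$, and so $\|z-x\|_\infty\le K/N$. Lemma 8 now gives $\|z-\varphi(\cdot;\xi)\|_\infty\le K/N$. Since $z$ is periodic, $\|\mathcal P(\xi)\|\le K/N$. Invertibility of $\mathcal P'(\xi^*)$ yields $\|\xi-\xi^*\|\le K/N$, and hence $\varepsilon\le K/N$. ∎

## 6. Examples

### 6.1. Coulomb friction oscillator

Consider
$$\ddot q+c_0\dot q+k_0q+F_0\operatorname{sgn}\dot q=F(t)$$
with $F_0>0$ and smooth periodic forcing. Take a periodic orbit without sticking for which $u=|F-k_0q|>F_0$ at every zero of the velocity. After a suitable choice of the time origin, Assumption 1 holds with $v^\pm=u\mp F_0$. At each reversal, the limiting impulse weight and its Cayley transform are
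$$A=\operatorname{diag}\Big(0,-\frac{2F_0}u\Big),\qquad(I-A/2)^{-1}(I+A/2)=\operatorname{diag}\Big(1,\frac{u-F_0}{u+F_0}\Big).$$
The second matrix is the saltation matrix. The exponential $\mathrm e^A$ is not: as $u\downarrow F_0$, its second diagonal entry tends to $\mathrm e^{-2}$, while the correct entry tends to $0$.

### 6.2. A wrong stability verdict

For $c_0>0$, consider the relay system
$$\dot x=-c_0x+\operatorname{sgn}x+3\cos t+c_1\sin t.$$
On $[0,\pi]$, put
$$x^*(t)=\int_0^t\mathrm e^{-c_0(t-s)}(1+3\cos s+c_1\sin s)\,\mathrm ds,$$
and choose the unique $c_1$ with $x^*(\pi)=0$. The bracket equals $4$ at $0$, equals $-2$ at $\pi$, and has exactly one zero in between. Hence $x^*>0$ on $(0,\pi)$, and $x^*(t+\pi)=-x^*(t)$ defines a periodic orbit.

Move the time origin away from the crossings. Both crossings have $v^-=2$ and $v^+=4$, so the Floquet multiplier is $4\mathrm e^{-2\pi c_0}$. In (13), both jumps become $1+(1-\mathrm iy)^{-1}$.

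The density in (12) has the Fourier transform $u/(2\sinh(u/2))$. Consequently, for $z>0$,
$$\int_{\mathbb R}\frac1{z-\mathrm iy}\,\frac{\pi\,\mathrm dy}{2\cosh^2\pi y}=\int_0^\infty\frac{u\,\mathrm e^{-zu}}{2\sinh(u/2)}\,\mathrm du=\sum_{k\ge0}\frac1{(z+k+\frac12)^2}.$$
This formula and its derivative at $z=1$ give
$$\overline\Psi=\big(\pi^2+14\zeta(3)-23\big)\,\mathrm e^{-2\pi c_0}=3.698\ldots\cdot\mathrm e^{-2\pi c_0},$$
where $\zeta$ is the Riemann zeta function.

Choose $\mathrm e^{2\pi c_0}=3.85$. The orbit is then nondegenerate and unstable. Along the HBM solutions of Theorem 2, the direct projection converges to the true multiplier, approximately $1.039$. The subharmonic projection converges to approximately $0.961$, and so reports asymptotic stability for every large $N$.

### 6.3. Divergence for an inadmissible impulse

The condition on the $A_j$ in Assumption 2 cannot be dropped. Take the scalar measure $J=a\delta_\pi$ with real $a$. For $a<2$, Theorem 1 gives $C\mathrm e^{2\pi H}W\to(2+a)/(2-a)$. Now let $a>2$ and $L=N+\frac12$. By (19) and (22),
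$$\lambda CRW=1+\frac{a\,r(\pi)}{1-a\,r(0)}.$$

Lemma 6 gives $r(0)=\rho+O(1/\operatorname{Re}\lambda)$. Here $\rho=\pi^{-1}\arctan(L/\lambda)$ maps the right half-plane conformally onto the interior of $\mathcal S$. Outside a small disc around $\lambda/L=\cot(\pi/a)$, the quantity $|1-a\rho|$ is therefore bounded below. Apply Hurwitz's theorem inside that disc. For a large fixed $\sigma$ and large $N$, the denominator has exactly one zero $\lambda_N$ in $\operatorname{Re}\lambda\ge\sigma$. It is simple and real, and $\lambda_N\sim L\cot(\pi/a)$.

At this zero, telescoping the alternating sum and differentiating $\rho$ give
$$r(\pi)=\frac{(-1)^N\lambda_N}{2\pi(\lambda_N^2+L^2)}+O(L^{-2}),\qquad\partial_\lambda r(0)\sim-\frac L{\pi(\lambda_N^2+L^2)}.$$
By Lemma 6, the inversion integral along $\operatorname{Re}\lambda=\sigma$ is $O(\ln N)$. The residue theorem yields
$$C\mathrm e^{2\pi H}W=\frac{(-1)^N+o(1)}{2N+1}\,\mathrm e^{2\pi\lambda_N},$$
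which diverges exponentially. For a crossing orbit, the inequality $v_j^->0$ keeps every impulse below this threshold.

## 7. Conclusion

For nondegenerate orbits with finitely many separate transversal crossings, the HBM followed by the direct Koopman-Hill projection converges to the correct monodromy matrix. The HBM solution crosses each surface once, asymptotically with the mean of the two velocities. Fourier truncation converts the resulting impulse into its Cayley transform, which is the saltation matrix. The subharmonic formulation averages the effect of the impulses over the entire frequency band. When the normal velocity jumps, this can leave an error that no increase of $N$ removes.

The results concern the exact Galerkin residual. Differentiating a residual sampled on a fixed time grid omits the impulses in (8) and is not covered. Sliding or sticking phases, grazing, and simultaneous crossings are also excluded. We have neither evaluated the constants nor shown that the logarithmic factor in (9) is necessary. Orbits with sticking phases, such as those computed in [12], are the main case left open.

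## Appendix A. Comparison of approximate and exact solutions

**Lemma 8.** *Let Assumption 1 hold. Let $z$ be absolutely continuous, and let $\xi=(z(0),\kappa)$. Suppose that, while $z$ lies in the tube, $\dot z$ is almost everywhere within $\delta$ of $\kappa f(t,z)$, with one exception. When $t\in U_j$ and $|h_j(t,z)|\le\delta$, it need only be within $\delta$ of the segment between $\kappa f_j^-(t,z)$ and $\kappa f_j^+(t,z)$. If $\delta$ and $\|\xi-\xi^*\|$ are small, then $\|z(t)-\varphi(t;\xi)\|\le K\delta$ on $[0,2\pi]$.*

*Proof.* Argue up to the first exit of $z$ from the tube of half the radius. Outside the $U_j$, Gronwall's inequality preserves a distance of order $\delta$.

On $U_j$, the function $h_j$ increases along both curves at a rate bounded below by a positive constant. Gronwall's inequality applies until one curve reaches $h_j=-\delta$. At that time, both curves have $h_j\ge-K\delta$. After a further time $O(\delta)$, both have $h_j>\delta$. Their distance grows by $O(\delta)$ in this time, because the velocities are bounded. Gronwall's inequality then applies again.

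Induction over the crossings proves the estimate. Since $\varphi(\cdot;\xi)$ is close to $x^*$, the estimate also excludes an exit from the smaller tube. ∎
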